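\documentclass[10pt]{IEEEtran}
\usepackage{cite}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mA}{\mathit{mmse}_A}
\newcommand{\mB}{\mathit{mmse}_B}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof for the Optimal Structure and Fixed Point of Orthogonal AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal approximate message passing (OAMP) alternates between a de-correlated linear estimator and a divergence-free non-linear estimator. Ma and Ping found the estimators that minimize the error predicted by state evolution (SE). They also showed that the optimized SE decreases to a solution of the replica fixed-point equation.\par
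This paper derives both results from one elementary fact: a weighted average of two estimates with orthogonal errors cannot beat the conditional mean. This fact gives the optimal estimator, its error, and the monotonicity of that error in a single step, for both modules. The decrease of the SE follows by comparison with a design that wastes its first iteration. The proof covers every prior of zero mean and unit variance, and it does not differentiate any error function.
\end{abstract}

\section{Introduction}
Let a signal $\bm{x}\in\mathbb{R}^N$ be observed through
\begin{equation}
\bm{y}=\bm{Ax}+\bm{n}.
\end{equation}
Here $\bm{A}\in\mathbb{R}^{M\times N}$ is known, $\bm{n}\sim\mathcal{N}(\bm{0},\sigma^2\bm{I})$ with $\sigma^2>0$, and the entries of $\bm{x}$ are drawn independently from a law $P_X$ with zero mean and unit variance.\par
Orthogonal approximate message passing (OAMP) \cite{MaPing} recovers $\bm{x}$ by iterating linear estimation (LE) and non-linear estimation (NLE). Its mean-squared error (MSE) is predicted by a scalar recursion, the state evolution (SE). The main result of Ma and Ping concerns this recursion and has two parts. The first identifies the estimators that minimize the predicted MSE after any number of iterations \cite[Theorem 2]{MaPing}. The second says that the optimized SE is monotone and that its limit solves the replica equation for the minimum MSE (MMSE) \cite[Theorem 3]{MaPing}. Whether SE tracks the algorithm is a separate question, which was settled for unitarily-invariant matrices in \cite{VAMP,TakeuchiEP} and plays no role here.\par
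The proof in \cite{MaPing} optimizes the LE and the NLE by different arguments and then evaluates the two optimal errors. It differentiates each of them, using the formula of \cite{Guo} for the derivative of the MMSE, and finds the signs by Jensen's inequality. A limit at infinite noise then starts an induction.\par
Parts of this proof have been revisited. Takeuchi \cite{TakeuchiLM} proves convergence by constructing a long-memory algorithm and reducing its SE to that of OAMP; see also \cite{SSMAMP}. His proof of NLE optimality follows \cite{MaPing}. The closest work is that of Dudeja, Liu and Ma \cite[Appendix A.2]{DLM}. They prove the monotonicity of the optimal divergence-free error without differentiation, by adding noise to the observation, and we borrow this idea. Their argument passes through a separate lemma that evaluates the divergence-free MMSE of a channel with several observations, and the optimal estimator is derived in another lemma.\par
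The proof given here makes three simplifications.
\begin{itemize}
\item One inequality, \eqref{eq:combine} below, yields the optimal estimator and its MSE for both the LE and the NLE.
\item The same inequality applies as it stands to a competitor with a noisier input. Monotonicity therefore needs neither derivatives nor a reduction lemma.
\item The decrease of the SE is a special case of optimality. No limit at infinite noise or long-memory algorithm is needed.
\end{itemize}
Beyond basic probability, the only result used is Stein's lemma.\par\vspace{5pt}
\textit{Notations:} Vectors and matrices are set in boldface. Outside Section~\ref{sec:comb}, $X\sim P_X$ and $Z\sim\mathcal{N}(0,1)$ are independent. Two random variables are orthogonal if their product has zero mean. Equalities between random variables hold almost surely.

\section{Orthogonal AMP}
\subsection{The Algorithm}
From $\bm{s}^0=\bm{0}$, OAMP computes
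\begin{subequations}
\begin{alignat}{2}
&\text{LE:}\qquad&&\bm{r}^t=\bm{s}^t+\bm{W}_t(\bm{y}-\bm{As}^t),\\
&\text{NLE:}\qquad&&\bm{s}^{t+1}=\eta_t(\bm{r}^t),
\end{alignat}
\end{subequations}
and returns $\eta_t^{\mathrm{out}}(\bm{r}^t)$ when it stops. If $\bm{A}=\bm{V\Sigma U}^{\T}$ is a singular value decomposition, then $\bm{W}_t=\bm{UG}_t\bm{V}^{\T}$ with $\bm{G}_t$ diagonal.\par
Pad the diagonals of $\bm{\Sigma}$ and $\bm{G}_t$ with zeros to length $N$, and let $(\lambda,g_t)$ be their entries at a uniformly random position. In the large system limit, $\lambda^2$ instead follows the limiting eigenvalue law of $\bm{A}^{\T}\bm{A}$, and $g_t$ is a function of $\lambda$. To cover both cases, we let $\lambda\ge0$ be any random variable with $0<\E\{\lambda^2\}<\infty$, and we let a \emph{gain} $g$ be any real random variable defined jointly with $\lambda$.
\begin{definition}[De-correlated LE]
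A gain $g$ is de-correlated if $\E\{g\lambda\}=1$. In matrix form, $\tr(\bm{I}-\bm{WA})=0$.
\end{definition}
\begin{definition}[Divergence-free NLE]
A locally absolutely continuous $\eta:\mathbb{R}\to\mathbb{R}$ is divergence-free at level $\tau$ if $\eta'(X+\tau Z)$ is integrable and has zero mean.
\end{definition}

\subsection{State Evolution}
Write
\begin{subequations}
\begin{align}
\Phi(g;v^2)&\equiv v^2\,\E\{(1-g\lambda)^2\}+\sigma^2\,\E\{g^2\},\label{eq:Phi}\\
\Psi(\eta;\tau^2)&\equiv\E\{[\eta(X+\tau Z)-X]^2\}.
\end{align}
\end{subequations}
The SE starts from $v_0^2=1$ and reads
\begin{subequations}\label{eq:SE}
\begin{alignat}{2}
&\text{LE:}\qquad&&\tau_t^2=\Phi(g_t;v_t^2),\\
&\text{NLE:}\qquad&&v_{t+1}^2=\Psi(\eta_t;\tau_t^2).
\end{alignat}
\end{subequations}
The predicted final MSE is $\Psi(\eta_t^{\mathrm{out}};\tau_t^2)$. A \emph{design} is a choice of estimators for which these quantities are finite, each $g_t$ is de-correlated, and each $\eta_t$ is divergence-free at level $\tau_t$. The function $\eta_t^{\mathrm{out}}$ need only be measurable.

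\section{Combining Orthogonal Estimates}\label{sec:comb}
\subsection{The Combining Inequality}
Let $X$ be any square-integrable target and $\mathcal{F}$ any observation. An \emph{estimate} is a square-integrable function of $\mathcal{F}$. Recall that $P=\E\{X|\mathcal{F}\}$ is the unique estimate of least MSE, and that $P-X$ is orthogonal to every estimate.
\begin{proposition}\label{prop}
Let $P$ have MSE $m$, and let $R$ be an estimate with MSE $e>m$. Among the estimates $S$ such that $S-X$ is orthogonal to $R-X$, the MSE is minimized uniquely by
\begin{equation}
S^\star=\frac{eP-mR}{e-m},
\end{equation}
and the minimum is $me/(e-m)$.
\end{proposition}
\begin{IEEEproof}
Put $a=m/e$, so that $P=aR+(1-a)S^\star$. Since $P-X$ is orthogonal to $R-P$, we have $\E\{(P-X)(R-X)\}=m=ae$. Hence
\[
(1-a)(S^\star-X)=(P-X)-a(R-X)
\]
is orthogonal to $R-X$, and $S^\star$ meets the constraint. For any $S$ that meets it,
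\begin{align}
m&\le\E\{[aR+(1-a)S-X]^2\}\nonumber\\
&=a^2e+(1-a)^2\,\E\{(S-X)^2\}.\label{eq:combine}
\end{align}
Equality holds exactly when $aR+(1-a)S=P$, that is, when $S=S^\star$. As $m-a^2e=(1-a)m$, the minimum is $m/(1-a)$.
\end{IEEEproof}

\subsection{Related Ideas}
Weighted combining of estimates is classical. The estimate $S^\star$ has the form of the extrinsic message of expectation propagation \cite{Minka,OW}. Orthogonality of input and output errors is the guiding idea of \cite{MaPing}, and it serves as a common design rule for local estimators in \cite{Cheng}. Comparing a suboptimal combination with the conditional mean is also a known route to the entropy power and Fisher information inequalities \cite{VG,Rioul}.\par
The feature we exploit is that $\mathcal{F}$ may include noise independent of the target and the data. Such noise leaves $m$ and $e$ unchanged, while allowing $S$ to be computed from a degraded input.

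\section{Optimized OAMP}
\subsection{Optimal Structure}
For $v,\tau>0$, put
\begin{align*}
\hat g_v&\equiv\frac{v^2\lambda}{v^2\lambda^2+\sigma^2},\\
\hat\eta_\tau(r)&\equiv\E\{X|X+\tau Z=r\},
\end{align*}
and
\begin{subequations}
\begin{align}
\mA(v^2)&\equiv\E\left\{\frac{v^2\sigma^2}{v^2\lambda^2+\sigma^2}\right\},\label{eq:mA}\\
\mB(\tau^2)&\equiv\Psi(\hat\eta_\tau;\tau^2).
\end{align}
\end{subequations}
Clearly $0<\mA(v^2)<v^2$. Also $0<\mB(\tau^2)<\tau^2$. Indeed, the Gaussian likelihood is positive, so the posterior of $X$ is never a point mass, and the estimator $r/(1+\tau^2)$ has MSE $\tau^2/(1+\tau^2)$.\par
The estimators proposed in \cite{MaPing} are
\begin{subequations}\label{eq:opt}
\begin{align}
g_v^\star&\equiv\hat g_v/\E\{\hat g_v\lambda\},\\
\eta_\tau^\star(r)&\equiv\frac{\tau^2\,\hat\eta_\tau(r)-\mB(\tau^2)\,r}{\tau^2-\mB(\tau^2)}.\label{eq:etaopt}
\end{align}
\end{subequations}
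In matrix form, $g_v^\star$ is $\bm{W}^\star=N\hat{\bm{W}}/\tr(\hat{\bm{W}}\bm{A})$, where $\hat{\bm{W}}=v^2\bm{A}^{\T}(v^2\bm{AA}^{\T}+\sigma^2\bm{I})^{-1}$ is the linear MMSE filter. Finally, define
\begin{subequations}\label{eq:star}
\begin{align}
\Phi^\star(v^2)&\equiv\left(\frac{1}{\mA(v^2)}-\frac{1}{v^2}\right)^{-1},\\
\Psi^\star(\tau^2)&\equiv\left(\frac{1}{\mB(\tau^2)}-\frac{1}{\tau^2}\right)^{-1}.
\end{align}
\end{subequations}
\begin{lemma}\label{lem}
Let $0<v\le\tilde v$ and $0<\tau\le\tilde\tau$.
\begin{enumerate}
\item[(a)] Every de-correlated $g$ has $\Phi(g;\tilde v^2)\ge\Phi^\star(v^2)$. The gain $g_v^\star$ is de-correlated, and $\Phi(g_v^\star;v^2)=\Phi^\star(v^2)$.
\item[(b)] Every $\eta$ that is divergence-free at level $\tilde\tau$ has $\Psi(\eta;\tilde\tau^2)\ge\Psi^\star(\tau^2)$. The function $\eta_\tau^\star$ is divergence-free at level $\tau$, and $\Psi(\eta_\tau^\star;\tau^2)=\Psi^\star(\tau^2)$.
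\item[(c)] Every measurable $\eta$ has $\Psi(\eta;\tilde\tau^2)\ge\mB(\tau^2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Parts (a) and (b) are instances of Proposition~\ref{prop}, and (c) is the optimality of the conditional mean. Appendix~\ref{app:lem} gives the substitutions.
\end{IEEEproof}\par
The \emph{optimized design} uses $g_t=g_{v_t}^\star$, $\eta_t=\eta_{\tau_t}^\star$ and $\eta_t^{\mathrm{out}}=\hat\eta_{\tau_t}$. From now on, $v_t$ and $\tau_t$ refer to this design. By Lemma~\ref{lem},
\begin{equation}\label{eq:optSE}
\tau_t^2=\Phi^\star(v_t^2),\qquad v_{t+1}^2=\Psi^\star(\tau_t^2),
\end{equation}
and the final MSE is $\mB(\tau_t^2)$. The next statement contains \cite[Theorem 2]{MaPing}.\footnote{Theorem~\ref{thm:opt} extends to $\sigma=0$. Take $\hat g_v=1/\lambda$ for $\lambda>0$ and $\hat g_v=0$ otherwise, with $\mA(v^2)=v^2\Pr(\lambda=0)$. If this probability is positive, the proof is unchanged. If it is zero, the first LE already has zero error.}
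\begin{theorem}\label{thm:opt}
Let $\{\tilde v_t^2,\tilde\tau_t^2\}$ be the SE of any design. For every $t$, we have $v_t\le\tilde v_t$ and $\tau_t\le\tilde\tau_t$, and the final MSE of that design at iteration $t$ is at least $\mB(\tau_t^2)$. The optimized design therefore minimizes the final MSE.
\end{theorem}
\begin{IEEEproof}
We have $v_0=\tilde v_0$. If $v_t\le\tilde v_t$, then Lemma~\ref{lem}(a) gives $\tau_t\le\tilde\tau_t$, and Lemma~\ref{lem}(b) gives $v_{t+1}\le\tilde v_{t+1}$. Lemma~\ref{lem}(c) bounds the final MSE.
\end{IEEEproof}

\subsection{The Replica Fixed Point}
The function $C(z)\equiv\E\{(z-\lambda^2)^{-1}\}$ is negative and strictly decreasing for $z<0$. On its range, the $R$-transform \cite{TV} of the law of $\lambda^2$ is defined by
\begin{equation}\label{eq:R}
R_{\bm{A}^{\T}\bm{A}}\big(C(z)\big)=z-\frac{1}{C(z)}.
\end{equation}
The next statement contains \cite[Theorem 3]{MaPing}.
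\begin{theorem}\label{thm:fp}
The sequences $\{v_t^2\}$ and $\{\tau_t^2\}$ are non-increasing and have positive limits $v_\infty^2$ and $\tau_\infty^2$. Moreover,
\begin{equation}\label{eq:replica}
\frac{1}{\tau_\infty^2}=\frac{1}{\sigma^2}\,R_{\bm{A}^{\T}\bm{A}}\left(-\frac{\mB(\tau_\infty^2)}{\sigma^2}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
This is deduced from Theorem~\ref{thm:opt} in Appendix~\ref{app:fp}.
\end{IEEEproof}\par
We add three remarks.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:replica} is the replica equation of \cite{Tulino}. As in \cite{MaPing}, it is not claimed to have a unique solution.
\item[(ii)] Inserting $g_{\tilde v}^\star$, $\eta_{\tilde\tau}^\star$ and $\hat\eta_{\tilde\tau}$ in Lemma~\ref{lem} shows that $\Phi^\star$, $\Psi^\star$ and $\mB$ are non-decreasing. Thus Lemma~\ref{lem} contains both Lemmas 1 and 2 of \cite{MaPing}.
\item[(iii)] The word ``decreasing'' in \cite[Theorem 3]{MaPing} has to be read in the weak sense. A Gaussian $X$ gives $\Psi^\star\equiv1$, and a constant $\lambda$ gives $\Phi^\star\equiv\sigma^2/\lambda^2$. In either case $\tau_t$ is constant. Appendix~\ref{app:strict} shows that both sequences decrease strictly in all other cases.
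\end{enumerate}

\section{Conclusions}
Each OAMP constraint makes the output error of a module orthogonal to its input error. The two estimates can then be combined, and the MMSE limits how good the combination can be. This one bound determines the optimal modules and orders the SE trajectories of all designs. At the limit of the optimized SE, the two modules have the same MMSE, and this equality gives the replica equation.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
In each lower bound, we may assume that the competitor has finite MSE.

\subsection{The LE}
Let $Q\sim\mathcal{N}(0,v^2)$, $Z$ and $(\lambda,g)$ be independent, and put $Y=\lambda Q+\sigma Z$. In Proposition~\ref{prop}, take the target $Q$, the observation $(\lambda,g,Y)$ and $R=0$. Then $e=v^2$, and Gaussian conditioning gives
\[
P=\hat g_vY,\qquad m=\mA(v^2)=v^2\big(1-\E\{\hat g_v\lambda\}\big).
\]
Hence $S^\star=g_v^\star Y$, with MSE $\Phi^\star(v^2)$. The gain $g_v^\star$ is de-correlated by construction.\par
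The estimate $S=gY$ has error $(g\lambda-1)Q+\sigma gZ$. Its MSE is therefore $\Phi(g;v^2)$, and
\[
\E\{(S-Q)(R-Q)\}=v^2\big(1-\E\{g\lambda\}\big)=0.
\]
Proposition~\ref{prop} gives $\Phi^\star(v^2)\le\Phi(g;v^2)$, with equality for $g=g_v^\star$. Since $\Phi(g;v^2)\le\Phi(g;\tilde v^2)$ by \eqref{eq:Phi}, part (a) follows.

\subsection{The NLE}\label{app:nle}
Let $R=X+\tau Z$, and let $D\sim\mathcal{N}(0,\tilde\tau^2-\tau^2)$ be independent of $(X,Z)$. In Proposition~\ref{prop}, take the target $X$ and the observation $(R,D)$. Then
\[
e=\tau^2,\qquad P=\hat\eta_\tau(R),\qquad m=\mB(\tau^2).
\]
Hence $S^\star=\eta_\tau^\star(R)$, with MSE $\Psi^\star(\tau^2)$. The estimate $S=\eta(R+D)$ has MSE $\Psi(\eta;\tilde\tau^2)$. This is at least $m$, which proves (c).\par
Stein's lemma \cite{Stein} states that $\E\{Zf(Z)\}=\E\{f'(Z)\}$ whenever $f$ is locally absolutely continuous and $\E\{|f'(Z)|\}<\infty$. If $\eta$ is divergence-free at level $\tilde\tau$, we apply it conditionally on $(X,D)$ and obtain
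\[
\E\{(S-X)(R-X)\}=\tau^2\,\E\{\eta'(R+D)\}=0.
\]
Proposition~\ref{prop} now gives $\Psi(\eta;\tilde\tau^2)\ge\Psi^\star(\tau^2)$.\par
It remains to check that $\eta_\tau^\star$ is divergence-free. With $\varphi$ the $\mathcal{N}(0,\tau^2)$ density,
\begin{equation}\label{eq:bayes}
\hat\eta_\tau(r)=\frac{\E\{X\varphi(r-X)\}}{\E\{\varphi(r-X)\}}.
\end{equation}
Since $\varphi'(u)=-u\varphi(u)/\tau^2$ is bounded and continuous, $\hat\eta_\tau$ is continuously differentiable. The quotient rule gives the familiar identity $\hat\eta_\tau'(r)=\mathrm{var}\{X|R=r\}/\tau^2$. Thus $\E\{\hat\eta_\tau'(R)\}=m/\tau^2$, and the derivative of \eqref{eq:etaopt} has zero mean. This proves (b).

\section{Proof of Theorem~\ref{thm:fp}}\label{app:fp}
\subsection{Monotonicity}
Consider the design that begins with $g_{v_0}^\star$ and the divergence-free function $\eta_0\equiv0$. It has $\tilde v_1^2=\E\{X^2\}=v_0^2$. Let it then run the optimized design from the start, so that $\tilde v_{t+1}=v_t$ and $\tilde\tau_{t+1}=\tau_t$ for all $t$. Theorem~\ref{thm:opt} gives $v_{t+1}\le v_t$ and $\tau_{t+1}\le\tau_t$.

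\subsection{Passage to the Limit}
Since $\E\{g_t\lambda\}=1$, the Cauchy--Schwarz inequality gives
\[
\tau_t^2\ge\sigma^2\,\E\{g_t^2\}\ge\sigma^2/\E\{\lambda^2\}.
\]
So $\tau_\infty>0$, and Lemma~\ref{lem}(c) gives $v_\infty^2\ge\mB(\tau_\infty^2)>0$.\par
By dominated convergence, $\mA(v_t^2)\to\mA(v_\infty^2)$. For bounded continuous $f$, Lemma~\ref{lem}(c) and dominated convergence give
\[
\mB(\tau_\infty^2)\le\mB(\tau_t^2)\le\Psi(f;\tau_t^2)\to\Psi(f;\tau_\infty^2).
\]
Such $f$ are dense in $L^2$ of the law of $X+\tau_\infty Z$, so the last term can be made arbitrarily close to the first. Hence $\mB(\tau_t^2)\to\mB(\tau_\infty^2)$.

\subsection{The Fixed-Point Equation}
The remaining algebra is essentially that of \cite{MaPing}. Letting $t\to\infty$ in \eqref{eq:optSE} and using \eqref{eq:star}, we get
\begin{equation}\label{eq:equal}
\frac{1}{\mA(v_\infty^2)}=\frac{1}{v_\infty^2}+\frac{1}{\tau_\infty^2}=\frac{1}{\mB(\tau_\infty^2)}.
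\end{equation}
Call this common value $1/m$, and put $z=-\sigma^2/v_\infty^2$. Then $C(z)=-m/\sigma^2$ by \eqref{eq:mA}. From \eqref{eq:R} and \eqref{eq:equal},
\[
R_{\bm{A}^{\T}\bm{A}}\left(-\frac{m}{\sigma^2}\right)=-\frac{\sigma^2}{v_\infty^2}+\frac{\sigma^2}{m}=\frac{\sigma^2}{\tau_\infty^2},
\]
which is \eqref{eq:replica}.

\section{Strict Decrease}\label{app:strict}
This appendix proves the last claim of remark (iii) and is not needed for the theorems. Assume that $X$ is not Gaussian and that $\lambda$ is not constant. By induction on \eqref{eq:optSE}, it suffices to show that $v_1<v_0$ and that $\Phi^\star$ and $\Psi^\star$ are strictly increasing.\par
Let $v<\tilde v$ and $g=g_{\tilde v}^\star$. The product $g\lambda$ is a strictly increasing function of $\lambda$, so $\E\{(1-g\lambda)^2\}>0$. Therefore
\[
\Phi^\star(v^2)\le\Phi(g;v^2)<\Phi(g;\tilde v^2)=\Phi^\star(\tilde v^2).
\]\par
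For the NLE, we keep the notation of Appendix~\ref{app:nle}. By \eqref{eq:bayes}, the density $p$ of $R$ satisfies $\hat\eta_\tau(r)=r+\tau^2(\log p)'(r)$. If $\eta_\tau^\star$ were constant, then $(\log p)'$ would be affine and $R$ would be Gaussian. Dividing characteristic functions would show that $X$ is Gaussian. So $\eta_\tau^\star$ is not constant. The uniqueness in Proposition~\ref{prop}, applied to $S=0$, now gives $\Psi^\star(\tau^2)<1$. In particular, $v_1<v_0$.\par
Finally, suppose that $\tau<\tilde\tau$ and $\Psi^\star(\tau^2)=\Psi^\star(\tilde\tau^2)$. Uniqueness gives $\eta_{\tilde\tau}^\star(R+D)=\eta_\tau^\star(R)$. The pair $(R,R+D)$ has a positive density on the whole plane, so the continuous function $\eta_\tau^\star$ is constant, a contradiction. Since $\Psi^\star$ is non-decreasing, it is strictly increasing.

\end{document}
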